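# One Nat per Level: Sharp Limits of MDL Tree Costs for Structural Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural entropy (SE) becomes a description length once one pays for climbing the encoding tree and for its topology. Anonymous (2027) charges one bit per level climbed, finds spurious levels on random graphs, and concludes that selecting depth requires a resampling test. We study all objectives with a fixed cost for each climb height and a topology cost of size $o(n^2)$, and prove two sharp thresholds for their global minimizers.

The first is one nat. If some longer climb costs less than one nat more than the shortest climb, even dense Erdős–Rényi graphs receive a spurious module. If every longer climb costs at least $c>1$ nats more, an explicit $O(n\log n)$ topology cost makes the flat tree optimal with high probability. This holds on $G(n,p)$ for every $p$ and on configuration models with any degrees below $n$, without resampling.

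The second concerns balanced $b$-ary hierarchical block models of strength $r$, and equals $r^*(b)=b(1+1/\ln b)$. Above it, one objective recovers the planted tree exactly at every fixed depth, provided the expected degree is $\omega(\log n)$. Below it, any objective that can recover each branching number and depth at some strength fails at all large depths, even approximately and on dense graphs.

## 1 Introduction

Can a code length based on structural entropy decide by itself how many levels a graph has? SE (Li and Pan, 2016) never increases when a tree is refined. Anonymous (2027), henceforth *the source paper*, therefore adds a unary code $U$ for the number of levels each edge climbs and a code for the topology. Its objective $L$ still finds a level in sparse random graphs. That paper attributes the level to cut fluctuations (its Proposition 1), argues that SE-type codes cannot calibrate themselves (its Remark 1), and treats the unary code as a convention (its Limitation 2).

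The choice of climb code turns out to decide the matter. One bit per level fails even on complete graphs, which have no fluctuations. Two bits per level suffice, with a suitable topology cost. A higher price also erases weak true levels, and we determine the best possible trade-off. Our contributions:

1. **A lower bound for all topology costs** (Theorem 1). Below one nat, every simple graph with maximum degree $o(\mathrm{vol})$ has a tree that saves $\Omega(\mathrm{vol})$ over the flat tree. No $o(n^2)$ topology cost offsets this on dense graphs.
2. **A self-calibrating code** (Theorem 2). Above one nat, a prefix code for the topology makes Erdős–Rényi graphs and configuration models flat. It also makes uniform simple graphs with given positive degrees $o(\sqrt n)$ flat. Its order $n\log n$ is optimal (Proposition 1).
3. **Exact recovery** (Theorem 3). On balanced hierarchical block models of fixed depth and degree $\omega(\log n)$, a price $c\in(1,(r/b-1)\ln b]$ per level makes the planted tree the unique minimizer over all trees.
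4. **A matching limit** (Theorem 4). No objective in the family that handles all branching numbers and depths improves on the resulting threshold $r^*(b)$. On dense models, $L$ itself fails at every strength once $b\ge6$ (Corollary 2).

## 2 Preliminaries

Lengths are in nats, so one bit is $\ln2$. Graphs are undirected and unweighted, on a set $V$ of $n$ vertices. Loops and multiple edges occur only in configuration models. Write $d_u$ for degrees and $\mathrm{vol}=\sum_u d_u$. For $A\subseteq V$, let $V_A$ be its volume, $g_A$ its cut and $e(A)$ its number of inner edges. Each edge gives two directed edges $u\to v$. "W.h.p." means with probability tending to 1 as $n\to\infty$.

An *encoding tree* has leaf set $V$, and each internal node has at least two children. We identify a node with its set of leaves. A *module* is an internal node other than the root, and the *flat tree* has no modules. The *climb* of $u\to v$ is $h_T(u,v)=\mathrm{depth}(u)-\mathrm{depth}(\mathrm{lca}(u,v))$. We use the edge form of SE (Pan et al., 2021; Anonymous, 2027):

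$$\mathrm{vol}\cdot H^T(G)=\sum_{u\to v,\ u\ne v}\ln\frac{V_{\mathrm{lca}(u,v)}}{d_v}.$$

The *planted model* $(b,D,r)$ has fixed integers $b\ge2$, $D\ge1$ and a fixed strength $r>1$. Its tree $T_0$ splits $V$ recursively into $b$ equal *blocks*, down to level $D$; the root has level 0 and $b^D$ divides $n$. Two vertices whose smallest common block has level $j$ are joined independently with probability $\rho r^j\le1$, where $\rho=\rho_n$. The model is *dense* if $\rho$ is a positive constant. This is the benchmark family of the source paper.

## 3 The two-part objectives

**Definition 1 (Completion).** A *completion* of SE consists of a fixed function $f:\{1,2,\dots\}\to[0,\infty)$ and, for each $n$, a cost $C(T)\ge0$ that depends only on the tree and satisfies $\max_TC(T)=o(n^2)$. Its objective is

$$L_{f,C}(T)=\mathrm{vol}\cdot H^T(G)+\sum_{u\to v,\ u\ne v}f(h_T(u,v))+C(T).$$

The *gap* of $f$ is $\inf_{h\ge2}f(h)-f(1)$.

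The bound on $C$ is generous, since any tree can be written in $O(n\log n)$ bits. The objective $L$ is a completion with $f(h)=h\ln2$. The *gain* of $T$ over the flat tree, before topology costs, is

$$\Gamma(T)=\sum_{u\to v,\ u\ne v}\Big[\ln\frac{\mathrm{vol}}{V_{\mathrm{lca}(u,v)}}-f(h_T(u,v))+f(1)\Big].$$

**Definition 2 (Partition cost).** If $T$ has $M$ modules and each internal node $a$ has $l_a$ leaf children, set

$$K(T)=\ln\frac{n!}{\prod_al_a!}+3M\ln(2n)+n\,\mathbf 1[M>0].$$

Thus $K=O(n\log n)$, it vanishes on the flat tree, and collapsing a module never increases it.

To specify a tree with $M$ modules, give a plane tree of internal nodes (at most $4^M$ choices), the counts $l_a$ (at most $n^M$ choices), and the assignment of vertices. Hence

$$\sum_{T\text{ not flat}}n^{2M}e^{-K(T)}\le e^{-n}\sum_{M\ge1}\Big(\frac{4n\cdot n^2}{8n^3}\Big)^M=e^{-n}.\tag{1}$$

In particular, $\lambda K$ plus one bit satisfies Kraft's inequality for every $\lambda\ge1$. The source paper's assignment cost is the constant $\ln n!$ because it also transmits the order of sibling leaves. Omitting that order gives the first term of $K$.

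## 4 Theory

### 4.1 The boundary: one nat

**Theorem 1 (Below one nat).** *If $f$ has gap less than 1, there is $\delta>0$ such that every sequence of simple graphs with maximum degree $o(\mathrm{vol})$ has trees with $\Gamma(T)\ge(\delta-o(1))\,\mathrm{vol}$. Hence, for every completion $(f,C)$ and fixed $p\in(0,1]$, w.h.p. the flat tree is not a minimizer on $G(n,p)$. For the unary code, one module suffices and $\delta$ can be taken to be $0.045$ bits.*

Proof in Appendix A.

The module used for the unary code is a random three quarters of the vertices, so its gain has nothing to do with cut fluctuations. Above one nat, the following inequality excludes such a bias for all trees.

**Lemma 1 (Tempered Kraft inequality).** *Let $\mu$ be a probability measure on $V$. Let $a(u,v)$ be the smallest internal node of $T$ containing $u$ and $v$, and put*

$$\xi(u,v)=-\ln\mu(a(u,v))-c\,\mathbf 1[v\notin\mathrm{parent}(u)].$$

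*If $0<\theta<1$ and $e^{-\theta c}\le1-\theta$, then for independent $u,v\sim\mu$,*

$$\mathbb E\,e^{\theta(\xi(u,v)+\xi(v,u))/2}\le1.$$

*Proof.* Fix $u$ with $\mu(u)>0$, and let $x_1\le\dots\le x_k=1$ be the masses of the internal nodes above it. Then

$$\mathbb E_v\,e^{\theta\xi(u,v)}=x_1^{1-\theta}+e^{-\theta c}\sum_{i\ge2}(x_i-x_{i-1})x_i^{-\theta}\le x_1^{1-\theta}+(1-\theta)\int_{x_1}^1x^{-\theta}dx=1.$$

Average over $u$ and apply the arithmetic–geometric mean inequality. □

Such a $\theta$ exists exactly when $c>1$.

**Theorem 2 (Above one nat).** *Let $f$ have gap $c>1$. Choose $\theta\in(0,1)$ with $e^{-\theta c}<1-\theta$, and let $C=(2/\theta)K$. The flat tree is the unique minimizer of $L_{f,C}$:*

*(a) with probability at least $1-e^{-n}$, in the configuration model with any degrees at most $n-1$;*

*(b) w.h.p., in the uniform simple graph with given positive degrees of maximum $o(\sqrt n)$;*

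*(c) w.h.p., in $G(n,p)$ for every sequence $p=p_n$.*

Proof in Appendix A.

The topology cost needs no knowledge of the degrees or the density. It charges only $O(n)$ for a two-block level, so Proposition 1 of the source paper does not extend to all climb codes. The maximum of the cost has the smallest possible order.

**Proposition 1 (The scale $n\log n$ is necessary).** *If a completion makes the flat tree a minimizer w.h.p. on $G(n,d/n)$ for some fixed $d>0$, then $\max_TC(T)=\Omega(n\log n)$.*

*Proof.* W.h.p. the graph has $\Theta(n)$ isolated edges. Making each of them a module changes no climb and gains $2\ln(\mathrm{vol}/2)$ per edge. □

### 4.2 Recovery and its threshold

**Theorem 3 (Exact recovery).** *Let $f(h)=ch$ and $C=\lambda K$, with constants $\lambda\ge0$ and*

$$1<c\le(r/b-1)\ln b.\tag{2}$$

*For every fixed $D\ge1$, if $n\rho/\log n\to\infty$, then w.h.p. $T_0$ is the unique minimizer of $L_{f,C}$ in the model $(b,D,r)$.*

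Proof in Appendix B.

The competitors include trees of unbounded depth whose modules cut across the blocks. The proof writes the expected gain as an average over root-to-leaf chains. It then bounds every chain by one convex potential, which is tight on planted chains.

For example, charge two bits per level ($c=\ln4$) and take $\theta=2/5$. With $U$ the source paper's unary cost, this gives

$$L^*(T)=\mathrm{vol}\cdot H^T(G)+2U(T)+5K(T).$$

This one objective makes all the nulls of Theorem 2 flat. At degree $\omega(\log n)$ it also recovers planted binary hierarchies of every fixed depth for $r\ge6$.

For the converse we ask for much less than exact recovery.

**Definition 3 (Approximate recovery).** A tree is *close* to $T_0$ if all but $o(n)$ vertices $u$ lie in exactly $D$ modules, and the $j$th of these differs from the level-$j$ block of $u$ in $o(n)$ vertices, uniformly in $u$. A completion *approximately recovers* $(b,D,r)$ if, in some dense model with these parameters, w.h.p. some minimizer is close to $T_0$. It is *universal* if for every $b$ and $D$ it approximately recovers $(b,D,r)$ for some $r$.

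The strength in the definition of universality may be arbitrarily large and may depend on $b$ and $D$.

**Theorem 4 (Limit of universal completions).** *A universal completion satisfies $f(h+1)-f(h)\ge1$ for all $h\ge2$. If it approximately recovers $(b,D,r)$, then*

$$\sum_{i=1}^{D-1}(b/r)^i\le\ln b.\tag{3}$$

Proof in Appendix B.

**Corollary 1 (Sharp strength threshold).** *Fix $b\ge2$ and let $r^*(b)=b(1+1/\ln b)$.*

*(i) If $r>r^*(b)$, some universal completion makes all the nulls of Theorem 2 flat and exactly recovers $(b,D,r)$ for every fixed $D$ at degree $\omega(\log n)$.*

*(ii) If $r<r^*(b)$, then for all sufficiently large $D$ no universal completion approximately recovers $(b,D,r)$.*

*Proof.* For (i), choose $c$ satisfying (2) and take $\lambda=2/\theta$. This completion is universal because, for any branching number, (2) holds at large strength. For (ii), the infinite series in (3) exceeds $\ln b$. □

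For binary hierarchies, $r^*(2)\approx4.885$. The obstruction appears at small depth: $(b,D,r)=(2,3,4)$ already violates (3). The source paper reports recovering that case with $L$ at $n=160$. However, $L$ is not universal.

**Corollary 2 (The unary code misses wide splits).** *In every dense model $(b,D,r)$ with $b\ge6$, w.h.p. no minimizer of $L$ has, among the children of its root, a set within $o(n)$ vertices of each level-1 block.*

Proof in Appendix B.

The source paper's calibration only discards bottom levels, so it cannot correct this error in an exact minimizer.

## 5 Related work

The closest work is Anonymous (2027), which introduces the objective, the collapse condition and the null-graph problem, and studies recovery experimentally. Pan et al. (2021) prove that pure SE on a clique is minimized by balanced binary trees, and choose depth heuristically. Cohen-Addad et al. (2019) show that ground-truth trees are nearly optimal for admissible objectives on hierarchical block models, but those objectives do not select depth. We know of no earlier theorem that identifies a planted multiway tree as the global minimizer of an SE objective.

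Other methods recover hierarchies at weaker signal (Li et al., 2022; Dreveton et al., 2023), so $r^*(b)$ is a limit of the objectives studied here and is not information-theoretic. Dreveton et al. (2025) obtain multiway and flat trees from a given similarity function by pruning. Peixoto (2014) selects depth with fitted probabilities and multinomial partition costs like the one in $K$.

Several proof ideas are borrowed. Testing a planted solution against local moves is the standard route to resolution limits (Fortunato and Barthélemy, 2007; Kawamoto and Rosvall, 2015). Combining an inflated code length with exponential moments follows Barron and Cover (1991). Uniform cut concentration is as in Karger (1999), and the passage from approximate to exact recovery follows the pattern of Bickel and Chen (2009).

## 6 Limitations

(1) The results concern global minimizers; we give no efficient algorithm for finding them. (2) Recovery is proved for balanced models of fixed depth and degree $\omega(\log n)$. (3) The boundary cases of gap exactly 1 and $r=r^*(b)$ are not settled. (4) Climb costs that depend on $n$, on the node or on the data lie outside Definition 1. (5) Approaching $r^*(b)$ uses ideal, non-integer code lengths, as SE itself does. (6) The constants in $K$ are not optimized, and we make no claim about recovery on small graphs.

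## 7 Conclusion

Whether SE with a tree cost can reject null graphs depends on the price of a climb, and the critical price is one nat. Above it, a topology code replaces resampling on the null models considered here. Universality forces at least the same price at every higher level, which makes $b(1+1/\ln b)$ the exact strength threshold for recovering balanced hierarchies of all depths.

## AI use statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## References

Anonymous. Identifiable hierarchy depth: an MDL tree cost for structural entropy. Submitted to *ICLR*, 2027.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.

P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*, 106(50), 2009.

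V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, and C. Mathieu. Hierarchical clustering: objective functions and algorithms. *Journal of the ACM*, 66(4), 2019.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

M. Dreveton, D. Kuroda, M. Grossglauser, and P. Thiran. When does bottom-up beat top-down in hierarchical community detection? arXiv:2306.00833, 2023.

M. Dreveton, M. Grossglauser, D. Kuroda, and P. Thiran. Hierarchical linkage clustering beyond binary trees and ultrametrics. arXiv:2511.18056, 2025.

S. Fortunato and M. Barthélemy. Resolution limit in community detection. *PNAS*, 104(1), 2007.

D. R. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24(2), 1999.

T. Kawamoto and M. Rosvall. Estimating the resolution limit of the map equation in community detection. *Physical Review E*, 91:012809, 2015.

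A. Li and Y. Pan. Structural information and dynamical complexity of networks. *IEEE Transactions on Information Theory*, 62(6), 2016.

T. Li, L. Lei, S. Bhattacharyya, K. Van den Berge, P. Sarkar, P. J. Bickel, and E. Levina. Hierarchical community detection by recursive partitioning. *Journal of the American Statistical Association*, 117(538), 2022.

B. D. McKay. Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combinatoria*, 19A, 1985.

Y. Pan, F. Zheng, and B. Fan. An information-theoretic perspective of hierarchical clustering. arXiv:2108.06036, 2021.

T. P. Peixoto. Hierarchical block structures and high-resolution model selection in large networks. *Physical Review X*, 4:011047, 2014.

## A Proofs for null graphs

**Proof of Theorem 1.** Choose $h\ge2$ with $c'=f(h)-f(1)<1$. Since $x\ln(1/x)/(1-x)\to1$ as $x\uparrow1$, there is $x\in(0,1)$ with

$$\delta=x^2\ln(1/x)-c'x(1-x)>0.$$

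Put each vertex in a set $A$ independently with probability $x$. If $\Delta$ is the maximum degree, both $V_A$ and $e(A)$ have variance $O(\Delta\,\mathrm{vol})=o(\mathrm{vol}^2)$. So some $A$ has $V_A=(x+o(1))\mathrm{vol}$ and $2e(A)=(x^2+o(1))\mathrm{vol}$. It then has $g_A=(x(1-x)+o(1))\mathrm{vol}$.

Take modules $A=A_1\subset\dots\subset A_{h-1}$, each adding one vertex. The $O(\Delta)$ edges meeting the added vertices contribute $O(1)$ each to $\Gamma$. Among the other directed edges:

- those inside $A$ contribute $\ln(1/x)+o(1)$;
- those leaving $A$ contribute $-c'$;
- those starting outside $A$ contribute 0.

Thus $\Gamma=(\delta+o(1))\mathrm{vol}$. On $G(n,p)$ this is $\Omega(n^2)$ w.h.p., which exceeds $C$. For the unary code, take $h=2$ and $x=3/4$. Then $\delta$ equals $\frac9{16}\log_2\frac43-\frac3{16}>0.045$ bits. □

**Proof of Theorem 2.** *(a)* The case $\mathrm{vol}=0$ is trivial. Fix a tree with $M\ge1$ modules and take $\mu(u)=d_u/\mathrm{vol}$ in Lemma 1. By the definition of the gap, $\Gamma(T)\le\sum_{u\to v}\xi(u,v)$. Loops may be included in the sum because $\xi(u,u)\ge0$.

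Label each half-edge by the parent of its vertex. There are at most $M+1$ labels, and $\xi$ depends only on the labels. Generate the configuration model by ordering the half-edges uniformly and pairing consecutive ones. The label sequence then has the law of $\mathrm{vol}$ independent labels drawn according to $\mu$, conditioned on every label count equalling its mean.

That count vector is a most likely one (Cover and Thomas, 2006, Section 11.1), and there are at most $(\mathrm{vol}+1)^M\le n^{2M}$ count vectors. So the conditioning event has probability at least $n^{-2M}$. Applying Lemma 1 to the independent pairs gives

$$\mathbb E\,e^{\theta\Gamma(T)/2}\le n^{2M},\qquad\text{hence}\qquad\Pr[\Gamma(T)\ge C(T)]\le n^{2M}e^{-K(T)}.$$

Now sum over $T$ using (1).

*(b)* McKay (1985) shows that if $\Delta^2=o(\mathrm{vol})$, the configuration model is simple with probability

$$\exp\big(-\alpha-\alpha^2+O(\Delta^4/\mathrm{vol})\big),\qquad\alpha=\frac{\sum_ud_u(d_u-1)}{2\,\mathrm{vol}}\le\frac\Delta2.$$

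Here $\mathrm{vol}\ge n$ and $\Delta^2=o(n)$, so this probability is $e^{-o(n)}$. Conditioning on simplicity gives the uniform simple graph. By (a), the failure probability is at most $e^{-n+o(n)}$.

*(c)* First let $p\le n^{-2/3}$ and put $\beta=p/(1-p)$. Independently give each pair a Poisson$(\beta)$ number of edges and each vertex a Poisson$(\beta/2)$ number of loops. Conditioned on its degrees, this graph is a configuration model. Conditioned on being simple, it is $G(n,p)$. It is simple with probability at least $\exp(-n\beta/2-n^2\beta^2/4)=e^{-o(n)}$. Simple graphs have degrees at most $n-1$, so (a) applies as before.

Now let $p>n^{-2/3}$. Fix $\varepsilon>0$ so that $\theta'=(1+\varepsilon)\theta$ satisfies $e^{-\theta c}\le1-\theta'$. W.h.p. all degrees are within a factor $1+\varepsilon$ of each other. On that event, every nonempty $A$ satisfies

$$\ln\frac{\mathrm{vol}}{V_A}\le\ln\Big(1+(1+\varepsilon)\frac{n-|A|}{|A|}\Big)\le(1+\varepsilon)\ln\frac n{|A|}.$$

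Define $\xi'$ using uniform $\mu$ and $c/(1+\varepsilon)$ in place of $c$. On the same event, $\theta\Gamma(T)\le\theta'\sum_{u\to v}\xi'(u,v)$ for every $T$.

Put $Z_{uv}=e^{\theta'(\xi'(u,v)+\xi'(v,u))/2}$. Lemma 1 and $Z_{uu}\ge1$ give $\sum_{u<v}(Z_{uv}-1)\le0$. By independence of the edges,

$$\mathbb E\prod_{\{u,v\}\in E}Z_{uv}\le\exp\Big(p\sum_{u<v}(Z_{uv}-1)\Big)\le1.$$

Markov's inequality and (1) finish the proof. □

## B Proofs for planted hierarchies

Let $p_{uv}$ be the edge probabilities, extended by $p_{uu}=\rho r^D$. The sum $d=\sum_vp_{uv}=\Theta(n\rho)$ does not depend on $u$. Put $q=r/b$, $n_j=nb^{-j}$ for $j\le D$, and $n_{D+1}=0$. Define

$$\pi_j=\frac{\rho r^j(n_j-n_{j+1})}d,\qquad\Phi_j=\sum_{i<j}\pi_i,\qquad\phi(A)=\frac{\mathbb E\,g_A}{d|A|},\qquad t(A)=\log_b\frac n{|A|}.$$

Thus $\pi_j$ is the share of $d$ coming from pairs at level $j$. A level-$j$ block has $\phi=\Phi_j$, and $\Phi_0=0$, $\Phi_{D+1}=1$.

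Until the proof of Theorem 4, assume (2) and put $\kappa=c/\ln b\le q-1$. Summing a geometric series, the first inequality below implies the second:

$$\pi_{j+1}\ge q\pi_j\quad(j<D),\qquad\kappa\Phi_j<\pi_j\quad(j\le D).\tag{4}$$

Write each $t\ge0$ as $j+s$, where either $j<D$ and $0\le s\le1$, or $j=D$ and $s\ge0$. Define the continuous function

$$\Phi(t)=\tau\Phi_j+(1-\tau)\Phi_{j+1},\qquad
\tau=\begin{cases}(b^{1-s}-1)/(b-1)&j<D,\ b\ge3,\\(2^{1-s}-1)^2&j<D,\ b=2,\\b^{-s}&j=D.\end{cases}$$

**Lemma 2 (Isoperimetry).** *Every nonempty $A$ has $\phi(A)\ge\Phi(t(A))$. If $t(A)\to j\in\{1,\dots,D\}$ and $\phi(A)\to\Phi_j$, then $A$ differs from a level-$j$ block in $o(n)$ vertices.*

*Proof.* With $\omega_0=1$ and $\omega_i=r^i-r^{i-1}$,

$$\mathbb E\,g_A=\rho\sum_{i=0}^D\omega_i\sum_{B\text{ at level }i}|A\cap B|\,|B\setminus A|.\tag{5}$$

Let $x=|A|$ and $t(A)=j+s$. The inner sum is at least $x(n_i-x)$. Keeping the terms $i\le j$ gives a lower bound on $\phi(A)$ that is affine in $x$, equals $\Phi_j$ at $x=n_j$, and has slope $-\rho r^j/d$. That is,

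$$\phi(A)\ge\Phi_j+\pi_j\frac{n_j-x}{n_j-n_{j+1}}.$$

This is the claim unless $b=2$ and $j<D$.

In that case write $x=(1+y)n_{j+1}$, so $\tau=y^2$, and also keep the term $i=j+1$. Its inner sum is concave in the numbers $|A\cap B|$. Subject to their total, it is therefore minimized when at most one block is partly filled, so it is at least $n_{j+1}^2y(1-y)$. Since (2) implies $r\ge3$,

$$\phi(A)\ge\Phi_j+\pi_j\Big[1-y+\frac{(r-1)y(1-y)}{1+y}\Big]\ge\Phi_j+\pi_j(1-y^2).$$

For the second assertion, the terms $i<j$ of (5) already contribute at least $\Phi_j-o(1)$ to $\phi(A)$. So the inner sum for $i=j$ is $o(n^2)$. Each level-$j$ block is then, up to $o(n)$ vertices, inside or outside $A$. By the size of $A$, exactly one is inside. □

For a chain $V=a_0\supsetneq a_1\supsetneq\dots\supsetneq a_\nu\ne\emptyset$, write $t_i=t(a_i)$ and $\phi_i=\phi(a_i)$, and set

$$\gamma=\sum_{i=1}^\nu\big[(1-\phi_i)(t_i-t_{i-1})-\kappa\phi_i\big].$$

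A full chain of planted blocks has value $\gamma_0=D-(1+\kappa)\sum_{j=1}^D\Phi_j$.

**Lemma 3 (Planted chains are optimal).** *Every chain has $\gamma\le\gamma_0$. Suppose a sequence of chains has $\gamma\to\gamma_0$, with $t_1$ bounded away from 0 whenever $\nu\ge1$. Then eventually $\nu=D$, and each $a_j$ differs from a level-$j$ block in $o(n)$ vertices.*

*Proof.* **The potential.** For $0\le k\le D+1$ put

$$\ell_k(t)=(1+\kappa)\sum_{i\le k}\Phi_i-\Phi_k(k-t+\kappa),\qquad W(t)=\max_k\ell_k(t).$$

Then $\ell_0=0$, $\ell_{D+1}(t)=t-\gamma_0$, and

$$\ell_{k+1}(t)-\ell_k(t)=\kappa\Phi_k+\pi_k(t-k).\tag{6}$$

This difference is nonnegative for $t\ge k$, and by (4) it is negative for $t\le k-1$. Consequently:

- $W=\max(\ell_{j+1},\ell_{j+2})$ on $[j,j+1]$ for $j<D$, and $W=\ell_{D+1}$ on $[D,\infty)$.
- At an integer $j\le D$, we have $W(j)=(1+\kappa)\sum_{i\le j}\Phi_i$. The only $k\ge1$ attaining this maximum is $k=j+1$. In particular, $W(0)=0$.

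**One step.** For $t=j+s$ define

$$R(t)=\kappa\Phi(t)+\tau\ell_j(t)+(1-\tau)\ell_{j+1}(t)-W(t).$$

We claim that $R\ge0$, with zeros exactly at $0,1,\dots,D$. By (6), $R=\min(R_1,R_2)$ for $j<D$ and $R=R_1$ for $j=D$, where

$$R_1=\kappa(1-\tau)\Phi_{j+1}-\tau s\pi_j,\qquad R_2=(1-s)\pi_{j+1}-\tau(\kappa\Phi_{j+1}+s\pi_j).$$

In all cases $\tau\le b^{-s}$, so $\tau s\ln b\le\tau\ln(1/\tau)\le1-\tau$. Since $\Phi_{j+1}\ge\pi_j$,

$$R_1\ge\frac{(c-1)(1-\tau)\pi_j}{\ln b}.$$

Thus $R_1>0$ for $s>0$, while $R_1=0$ at $s=0$.

At $s=1$ we have $R_2=0$. For $s<1$ we have $\tau>0$, and (4) gives

$$R_2>\pi_{j+1}\big[1-s-\tau(1+s/q)\big].$$

It remains to check that $\tau(1+s/q)\le1-s$. For $b=2$, this follows from $\tau\le(1-s)^2$ and $q\ge1$. For $b\ge3$, put $y=\ln b>1$. Convexity of $\sinh$ on $[0,\infty)$ gives

$$\tau=b^{-s/2}\,\frac{\sinh((1-s)y/2)}{\sinh(y/2)}\le b^{-s/2}(1-s).$$

Also $b^{s/2}\ge1+sy/2\ge1+s/q$, because $qy\ge y+c>2$. This proves the claim. The function $R$ is continuous and tends to $\kappa$ at infinity.

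**Summing the steps.** Put $\delta_i=\phi_i(t_i-t_{i-1}+\kappa)+W(t_{i-1})-W(t_i)$. With $j$ and $\tau$ taken at $t_i$, the affine function $\tau\ell_j+(1-\tau)\ell_{j+1}$ lies below $W$ and has slope $\Phi(t_i)$. Use it to bound $W(t_{i-1})$ from below. Lemma 2 then gives

$$\delta_i\ge\kappa\big(\phi_i-\Phi(t_i)\big)+R(t_i)\ge0.\tag{7}$$

Telescoping yields

$$\gamma_0-\gamma=\sum_i\delta_i+\big[W(t_\nu)-\ell_{D+1}(t_\nu)\big]\ge0.\tag{8}$$

**Near equality.** Suppose (8) tends to 0. By (7) and the assumption on $t_1$, uniformly in $i\ge1$ there are $j_i\in\{1,\dots,D\}$ with $t_i=j_i+o(1)$ and $\phi_i=\Phi_{j_i}+o(1)$. With $j_0=0$, it follows that

$$\delta_i=W(j_{i-1})-\ell_{j_i}(j_{i-1})+o(1).$$

So eventually $j_i=j_{i-1}+1$ for every $i$. The last bracket in (8) forces $j_\nu=D$. Lemma 2 now identifies the sets. □

**Lemma 4 (Concentration).** *If $d/\log n\to\infty$, the following hold w.h.p., with uniform error terms.*

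*(a) Every vertex has $1+o(1)$ times its expected number of neighbours in every block. In particular, $V_A=(1+o(1))d|A|$ for all $A$.*

*(b) $g_A=(1+o(1))\,\mathbb E\,g_A$ for all $A$.*

*(c) For any tree and any set $S$ of size $k$, put $Y_{uv}=\ln(n/|\mathrm{lca}(u,v)\cap S|)$ for distinct $u,v\in S$. Then*

$$\sum_{u\to v\text{ inside }S}Y_{uv}\le\sum_{u\ne v\in S}p_{uv}Y_{uv}+o(dk),\qquad\sum_{u\ne v\in S}p_{uv}Y_{uv}=O\big(dk\sqrt{k/n}\big).$$

*In particular, if $k=o(n)$, both the leftmost sum and $e(S)$ are $o(dk)$.*

*Proof.* Parts (a) and (b) follow from Chernoff's bound with relative error $(\log n/d)^{1/3}$ and a union bound. For (b), there are at most $n^k$ cuts whose smaller side has size $k$, and each has mean $\Omega(dk)$.

For (c), fix $u\in S$ and order the other vertices $v\in S$ by increasing $|\mathrm{lca}(u,v)\cap S|$. The $i$th value is at least $i$, so $\sum_ve^{Y_{uv}/2}\le2\sqrt{nk}$. Therefore

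$$Q=\sum_{u\ne v\in S}p_{uv}e^{Y_{uv}/2}=O\big(dk\sqrt{k/n}\big).$$

This gives the second bound, since $Y\le2e^{Y/2}$.

For $0<\eta\le1/2$ and $Y\ge0$, comparing power series gives $e^{\eta Y}-1-\eta Y\le4\eta^2e^{Y/2}$. With $w_{uv}$ the edge indicators,

$$\mathbb E\exp\Big(\eta\sum_{u<v}(w_{uv}-p_{uv})Y_{uv}\Big)\le e^{4\eta^2Q}.$$

There are $n^{O(k)}$ choices of $S$ and of the tree restricted to $S$. By Markov's inequality and a union bound, w.h.p. all these centred sums are at most $O(\eta dk+k\log n/\eta)$. Take $\eta=\sqrt{\log n/d}$. The claim about $e(S)$ follows from $Y_{uv}\ge\ln(n/k)$. □

**Proof of Theorem 3.** Fix any sequence of graphs satisfying Lemma 4 and any sequence of minimizers $T$. We show that $T=T_0$ for large $n$.

**Step 1: no module contains almost all vertices.** Otherwise, along a subsequence, a child $a$ of the root has complement $S$ of size $1\le k=o(n)$. Collapsing $a$ raises the SE term by at most

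$$V_a\ln(\mathrm{vol}/V_a)\le V_S=(1+o(1))dk.$$

It lowers the climb cost by $cg_a=c(V_S-2e(S))=(c+o(1))dk$, and it does not raise $K$. Since $c>1$, this contradicts minimality. Hence $t(a)$ is bounded away from 0 over all modules.

**Step 2: approximate recovery.** Since $K=o(dn)$, minimality and Lemma 4(a) give

$$\Gamma(T)\ge\Gamma(T_0)-o(dn)=dn\gamma_0\ln b-o(dn).\tag{9}$$

The number $h_T(u,v)-1$ counts the modules containing $u$ but not $v$. So Lemma 4(a) and Lemma 4(c) with $S=V$ give

$$\Gamma(T)\le\sum_{u\ne v}p_{uv}\ln\frac n{|\mathrm{lca}(u,v)|}-c\sum_{\text{modules }a}g_a+o(dn).$$

The first sum is $O(dn)$, so (9) implies $\sum_ag_a=O(dn)$. By Lemma 4(b), we may therefore replace each $g_a$ by $d|a|\phi(a)$ with total error $o(dn)$.

Expand the logarithm as the sum of $\ln(|\mathrm{parent}(a)|/|a|)$ over the modules $a$ containing both $u$ and $v$. Since $\sum_{u,v\in a}p_{uv}=d|a|(1-\phi(a))$, we obtain

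$$\Gamma(T)\le d\ln b\sum_u\gamma(u)+o(dn),$$

where $\gamma(u)$ is the value of the chain of modules above $u$.

By (9) and Lemma 3, the nonnegative numbers $\gamma_0-\gamma(u)$ sum to $o(n)$. So they are uniformly $o(1)$ outside a set of $o(n)$ vertices. Call the remaining vertices *good*. By Step 1 and Lemma 3, a good vertex lies in exactly $D$ modules, and the $j$th is within $o(n)$ vertices of a level-$j$ block.

Two such modules near the same block intersect, so they are nested. A good vertex in the smaller one lies in both, so they are equal. At each level these modules cover all good vertices. Hence every block $B$ has exactly one such node $a_B$, where $a_V=V$. Every other module contains no good vertex and so has size $o(n)$. Since tree nodes are nested or disjoint, the nodes $a_B$ have the same parent relation as the blocks. Call them the *skeleton*.

**Step 3: exact recovery.** Let $S$ be the set of vertices $u$ whose parent is not $a_{B(u)}$, where $B(u)$ is the level-$D$ block of $u$. By Step 2, $k=|S|=o(n)$. Also $a_B\triangle B\subseteq S$ for every block $B$. If $k=0$, then $T=T_0$, so suppose $k\ge1$.

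For $u\in S$, let $a_{P(u)}$ be the lowest skeleton node containing $u$, and let $m(u)$ be its level. We compute the change in the objective from $T_0$ to $T$. Up to a term independent of the tree, a directed edge costs $\ln V_{\mathrm{lca}}+ch$.

*Edges outside $S$.* Their climbs are unchanged. For a level-$j$ block $B$, there are $(\pi_j+o(1))d|B|$ such directed edges with lca $B$ in $T_0$. Each changes by

$$\ln\frac{V_{a_B}}{V_B}=\frac{|a_B|-|B|}{|B|}+o(k/n).$$

The level-$j$ skeleton nodes miss exactly the vertices $u\in S$ with $m(u)<j$. So the total change is

$$-d\sum_{u\in S}\ \sum_{j=m(u)+1}^D\pi_j+o(dk).\tag{10}$$

*Edges between $u\in S$ and $v\notin S$.* Let $i$ be the level of the smallest block containing $u$ and $v$. Let $i'$ be the level of the smallest block containing $P(u)$ and $v$. Let $\chi(u)=1$ if the parent of $u$ is outside the skeleton, and $\chi(u)=0$ otherwise.

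In $T_0$, both climbs equal $D+1-i$. In $T$, the climb from $v$ is $D+1-i'$, and the climb from $u$ is at least $m(u)+1+\chi(u)-i'$. The two directions together therefore change by at least

$$2(\ln b+c)(i-i')-c(D-m(u))+c\chi(u)-o(1).\tag{11}$$

This expression is bounded and $e(S)=o(dk)$. We may thus sum it over all neighbours $v$ of all $u\in S$, with error $o(dk)$.

Put $F_j=1-\Phi_j$. By Lemma 4(a), $u$ has $(F_j+o(1))d$ neighbours in its own level-$j$ block, and at most $(F_j/r+o(1))d$ in any other level-$j$ block. Now $i$ counts the levels $1\le j\le D$ at which $v$ lies in the block of $u$. Likewise, $i'$ counts the levels $1\le j\le m(u)$ at which $v$ lies in the block containing $P(u)$. So (10) and (11) together charge $u$ at least $d$ times

$$\sum_{j=m(u)+1}^D\big[2(\ln b+c)F_j-c-\pi_j\big]+c\chi(u)+2(\ln b+c)\Big(1-\frac1r\Big)F_{m(u)}\mathbf 1[u\notin P(u)]-o(1).$$

By (4), $\kappa(1-F_j)<\pi_j\le F_j$, which gives $(\ln b+c)F_j>c$. Also $(\ln b+c)F_j>\pi_j$. Thus every bracket is a positive constant. Each $u\in S$ has $m(u)<D$, or $\chi(u)=1$, or $u\notin P(u)$. The first two classes of edges therefore raise the objective by $\Omega(dk)$.

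*Edges inside $S$.* Each costs at most $\ln\mathrm{vol}+O(1)$ in $T_0$ and at least $\ln\mathrm{vol}-Y_{uv}-o(1)$ in $T$. By Lemma 4(c), their total change is at least $-o(dk)$.

*Topology.* The tree $T$ has at least as many modules as $T_0$. The two partitions of $V$ by parent agree outside $S$, and deleting one vertex divides a multinomial coefficient by a factor in $[1,n]$. Hence $K(T)\ge K(T_0)-k\ln n=K(T_0)-o(dk)$.

Altogether $L_{f,C}(T)-L_{f,C}(T_0)=\Omega(dk)>0$, a contradiction. □

**Proof of Theorem 4.** Work in a dense model, where w.h.p. all degrees and all edge counts between and within blocks are $1+o(1)$ times their means. We first show that if some minimizer $T$ is close to $T_0$, then

$$\Gamma(T')\le\Gamma(T_0)+o(n^2)\quad\text{for every tree }T'.\tag{12}$$

Let $S$ be the set of $o(n)$ exceptional vertices in Definition 3. By the nesting argument of Step 2, two vertices outside $S$ share their $j$th module exactly when they share their level-$j$ block. An edge between them thus contributes the same amount to $\Gamma(T)$ and $\Gamma(T_0)$, up to $o(1)$.

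The edges meeting $S$ contribute $o(n^2)$ in absolute value to $\Gamma(T_0)$. Since $f\ge0$, each contributes at most $\ln(n/|\mathrm{lca}|)+O(1)$ to $\Gamma(T)$. For every $u$,

$$\sum_{v\ne u}\ln\frac n{|\mathrm{lca}(u,v)|}\le\sum_{i\le n}\ln\frac ni\le n.$$

So $\Gamma(T)\le\Gamma(T_0)+o(n^2)$. Minimality of $T$ and $C=o(n^2)$ now give (12).

*Inserting a module.* For $b\ge3$, obtain $T'$ from $T_0$ by grouping $b-1$ of the level-1 blocks. Directed edges between two grouped blocks gain $\ln(b/(b-1))$. Those leaving the group climb $D+2$ levels in place of $D+1$. Nothing else changes, so

$$\Gamma(T')-\Gamma(T_0)=\rho n_1^2(b-1)\Big[(b-2)\ln\frac b{b-1}-f(D+2)+f(D+1)\Big]+o(n^2).\tag{13}$$

The bracket does not depend on $r$. By universality and (12), it is nonpositive for all $b\ge3$ and $D\ge1$. Letting $b\to\infty$ gives $f(D+2)-f(D+1)\ge1$, which is the first claim.

*Deleting a level.* Inequality (3) is trivial for $D=1$. For $D\ge2$, obtain $T'$ from $T_0$ by collapsing all blocks of level $D-1$. Classify directed edges by the level of their lca in $T_0$:

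- those at level $D$ are unchanged;
- those at level $D-1$ keep their climb and lose $\ln b$;
- those at level $i\le D-2$ climb $D-i\ge2$ levels in place of $D-i+1$, and so gain at least 1.

Hence

$$\Gamma(T')-\Gamma(T_0)\ge dn\,(\Phi_{D-1}-\pi_{D-1}\ln b)-o(n^2).$$

Since $\Phi_{D-1}/\pi_{D-1}=\sum_{i=1}^{D-1}(b/r)^i$, inequality (12) gives (3). □

**Proof of Corollary 2.** Suppose a minimizer of $L$ has such children, and group $b-1$ of them. Every directed edge leaving the group pays exactly $\ln2$ more, whatever its depth. The relevant edge counts and volumes differ from those of the blocks by $o(n^2)$. So the gain is given by (13), with bracket

$$(b-2)\ln\frac b{b-1}-\ln2.$$

For $b=6$ the first term is $4\ln1.2>0.72$. For $b\ge7$ it exceeds $(b-2)/b\ge5/7$. Both bounds exceed $\ln2$, so the gain is $\Omega(n^2)$. This outweighs the topology cost and contradicts minimality. □
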